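# Limits of Prediction Inference from Summary Statistics in Misspecified High-dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased estimators computed without sample splitting typically use the data only through sample means and second moments. In a correctly specified linear model with $s_0$ nonzero coefficients, these statistics suffice for root-$n$ inference when $s_0\log p=o(\sqrt n)$. We show that under misspecification they do not, however they are processed. We consider sub-gaussian data with a well-conditioned design, $p\ge n$, a best linear predictor with $s_0\le\sqrt n$ nonzero coefficients, and a precision matrix with at most $s_1$ nonzero entries per column. Up to logarithmic factors in $n$ and $p$, root-$n$ inference from these statistics is possible for every unit loading if and only if $s_0^2\min\{s_1,\sqrt n\}\lesssim n$. The impossible region includes sparsity levels at which the cross-fitted intervals of Liang and Tan (2025) are valid. Without precision sparsity, the optimal error is $n^{-1/2}+(s_0/n)^{2/3}$ up to logarithmic factors, even for one coefficient, so the square-root sparsity threshold becomes a fourth-root threshold. Keeping the same statistics separately for two folds overcomes this threshold.

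## 1 Introduction

Debiasing converts a regularized estimator of a high-dimensional regression into an estimator of a linear functional with root-$n$ error. We study what information this requires when the regression model may be wrong.

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d. copies of $(X_0,Y_0)\in\mathbb R^p\times\mathbb R$, with $p\ge n$. Write
$$
\Sigma=\mathbb E[X_0X_0^T],\qquad \Omega=\Sigma^{-1},\qquad \bar\beta=\Omega\,\mathbb E[X_0Y_0],\qquad \varepsilon_i=Y_i-X_i^T\bar\beta .
$$
Then $\mathbb E[X_0\varepsilon_0]=0$, but $\mathbb E[\varepsilon_0\mid X_0]$ need not vanish. The target is the prediction $\xi^T\bar\beta$ for a given, possibly dense, loading with $\|\xi\|_2=1$. A debiased estimator has the form
$$
\widehat{\xi^T\beta}=\xi^T\hat\beta+\hat u^T\frac1n\sum_{i=1}^nX_i(Y_i-X_i^T\hat\beta),\tag{1}
$$
where $\hat\beta$ is a Lasso estimator and $\hat u$ is a debiasing vector.

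Suppose that $\bar\beta$ has at most $s_0$ nonzero entries and each column of $\Omega$ has at most $s_1$. Put $\tau_n=\log p/\sqrt n$. If the linear model is correct, $\hat u$ can be computed from the same sample, and root-$n$ inference needs only $s_0\tau_n=o(1)$ (Javanmard and Montanari, 2014; Cai, Cai and Guo, 2021). Under misspecification, Liang and Tan (2025) obtain root-$n$ intervals for every loading when
$$
\max\{s_0,\ s_1\sqrt{s_0}\}\,\tau_n=o(1).\tag{2}
$$
Their argument for dense loadings requires $\hat u$ to come from an independent fold. This leaves two questions. Is the split only a device of the proof? Can same-sample methods, suitably modified, keep their guarantees under misspecification?

We answer both negatively for every procedure based on the *summary statistic*
$$
G_n=\sum_{i=1}^n(1,X_i^T,Y_i)^T(1,X_i^T,Y_i).
$$
The Lasso, nodewise regression, CLIME and the basic quadratic programs for projection directions are functions of $G_n$, provided their tuning parameters are deterministic or computed from $G_n$. So is any estimator (1) assembled from them, with or without centering and scaling.

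Fix $\alpha\in(0,1/2)$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large absolute constant. Let $\mathcal P(s_0,s_1)$ be the set of laws with the sparsity above that satisfy the following assumptions.

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $X_0$ is a sub-gaussian vector with norm at most $\kappa$.

**Assumption 2.** $\varepsilon_0$ has sub-gaussian norm at most $\kappa$, and $\mathbb E[\varepsilon_0^2\mid X_0]\ge1/\kappa$.

These are the distributional assumptions of Theorem 3(ii) of Liang and Tan (2025).

Divide the sample into $K$ folds of nearly equal size, and retain the summary statistic of each fold. Let $R_K=R_K(s_0,s_1)$ be the infimum of all $t$ such that, for every unit $\xi$, some function of the $K$ summaries lies within $t$ of $\xi^T\bar\beta$ with probability at least $1-\alpha$ under every law in $\mathcal P(s_0,s_1)$. Thus $R_1$ is the shortest half-length of an honest fixed-length interval based on $G_n$.

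**Proposition 1.** *Let $p\ge n\to\infty$ and $1\le s_0\le\sqrt n$.*

*(i) If $s_0^2\min\{s_1,\sqrt n\}=O(n/\log^3p)$, then $R_1=O(n^{-1/2})$.*

*(ii) If $s_0^2\min\{s_1,\sqrt n\}/(n\log^8n)\to\infty$, then $\sqrt n\,R_1\to\infty$.*

*(iii) If (2) holds, then $R_2=O(n^{-1/2})$.*

For example, let $p$ be polynomial in $n$, $s_0\asymp n^{0.46}$ and $s_1\asymp n^{0.24}$. Condition (2) holds, so two half-sample summaries give error $O(n^{-1/2})$. By Theorems 1 and 2 below, the best error obtainable from their sum is $n^{-0.46}$, up to logarithmic factors.

### 1.1 Related works and comparison

Debiasing for single coefficients is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Bühlmann and van de Geer (2015) justify the same-sample nodewise estimator under misspecification, with sparsity conditions on both regressions. The closest work is Liang and Tan (2025), whose setting we adopt.

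Minimax lower bounds for linear functionals include those of Cai and Guo (2017), Bradic et al. (2019) and, for general loadings, Xie and Huang (2026). They concern procedures with access to all the data. A Gaussian submodel cannot detect the loss studied here, because $G_n$ is sufficient in such a submodel.

The source of the loss is own-observation bias. It is familiar for particular estimators with many instruments or covariates (Hausman et al., 2012; Cattaneo, Jansson and Ma, 2019; Chang, Kuchibhotla and Rinaldo, 2023), and it motivates cross-fitting (Newey and Robins, 2018). Such results leave open whether the bias could be estimated from $G_n$ and subtracted. Theorem 1 rules this out in our setting. We are not aware of an earlier lower bound of this kind.

Our proofs borrow several ideas. The lower bound uses moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) and normal variance-mean mixtures (Barndorff-Nielsen, Kent and Sørensen, 1982). The upper bound uses the one-step precision estimator described by Janková and van de Geer (2018), followed by thresholding as in Ren et al. (2015). Stability as a substitute for sample splitting appears in Chen, Syrgkanis and Austern (2022).

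### 1.2 Organization and notation

Section 2 presents the lower bound. Section 3 gives the estimators and their properties. Sections 4 and 5 contain the proofs.

We write $\lambda_n=\sqrt{\log p/n}$ and $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$. For a matrix $A$, $A_j$ is its $j$th column, and $\|A\|_2$, $\|A\|_F$ and $\|A\|_{\max}$ are its operator, Frobenius and entrywise maximum norms. The entrywise product is $\circ$. Total variation distance and Kullback–Leibler divergence are TV and KL. Positive constants $c,C$ may change from line to line and depend only on $\kappa$, $\alpha$ and $K$, unless stated otherwise. All statements are for sufficiently large $n$.

## 2 Lower bound for inference from summary statistics

### 2.1 High-level ideas

Consider a design whose graph consists of $m$ disjoint stars, each with $d<s_1$ leaves, and let $\xi$ be flat on the centers. Let $\gamma_j\approx d^{-1/2}$ be the coefficient of leaf $j$ on its center, and let $\mu_j$ be its covariance with the response. The target is essentially $-m^{-1/2}\sum_j\gamma_j\mu_j$.

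Under misspecification, the sampling errors of $\gamma_j$ and $\mu_j$ can have covariance of order $1/n$. This covariance is a fourth moment of the data. Its effect on $G_n$ can be cancelled by taking $\mu_j$ of order $\sqrt d/n$ and proportional to $-\gamma_j$. The summary then cannot distinguish $Y$ from $-Y$, although the target is of order $\sqrt m\,d/n$.

This $\mu$ is dense. After Gaussian noise is added, however, it can be imitated by a random vector with about $md^{3/2}/\sqrt n$ nonzero entries of size $n^{-1/2}$. Equating this count to $s_0$, subject to $m\ge1$, gives the rate
$$
\psi_n=\min\big\{s_0^{1/2}s_1^{1/4}n^{-3/4},\ (s_0/n)^{2/3}\big\}.
$$

### 2.2 Theoretical result

**Theorem 1.** *Let $p\ge n$, $1\le s_0\le\sqrt n$ and $1\le s_1\le p$. There is a unit loading $\xi$ such that every, possibly randomized, function $\hat\theta$ of $G_n$ satisfies*
$$
\sup_{\mathcal P(s_0,s_1)}\mathbb P\Big\{|\hat\theta-\xi^T\bar\beta|\ge c\Big(n^{-1/2}+\frac{\psi_n}{\log^2n}\Big)\Big\}>\alpha .
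$$
*Every interval based on $G_n$ with coverage at least $1-\alpha$ over $\mathcal P(s_0,s_1)$ has maximal expected length at least $c(n^{-1/2}+\psi_n/\log^2n)$. If $s_1\ge n^{2/3}$, then $\xi$ can be taken to be a coordinate vector.*

**Remark 1 (On sandwich variances).** The first assertion concerns the center of an interval. When $\sqrt n\,\psi_n/\log^2n\to\infty$, an interval of length $O(n^{-1/2})$ centered at a function of $G_n$ cannot be honest, even if its standard error uses the individual observations.

**Remark 2 (On dense loadings and misspecification).** Within region (2), the obstruction needs both features. Same-sample debiasing attains the root-$n$ rate there for dense loadings in a correct model, and for single coefficients in a misspecified model, under the regularity conditions of the works cited above.

## 3 Debiased prediction from summary statistics

### 3.1 High-level ideas

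Put $\zeta_n=n^{-1}\sum_iX_i\varepsilon_i$. For any nonrandom $\bar u$, the estimator (1) satisfies
$$
\widehat{\xi^T\beta}-\xi^T\bar\beta=\bar u^T\zeta_n+(\hat u-\bar u)^T\zeta_n+(\xi-\hat\Sigma\hat u)^T(\hat\beta-\bar\beta).\tag{3}
$$
If $\|\xi-\hat\Sigma\hat u\|_\infty\le\lambda$, the last term is $O_p(s_0\lambda_n\lambda)$. This constraint can be met with $O(\lambda^{-2})$ nonzero coordinates. Choosing $\lambda$ well above its customary value $\lambda_n$ therefore reduces the middle term, which contains the own-observation bias.

When $\Omega$ is sparse, the middle term can be reduced further, because it involves only the *fluctuation* of $\hat u$. We construct a precision estimator whose operator norm error is $O(s_1\lambda_n)$, but whose fluctuation along a fixed vector is only $O_p(\sqrt{s_1}\lambda_n)$.

### 3.2 Estimators of the debiasing vector

Throughout, $\hat\beta$ is the Lasso with penalty a sufficiently large multiple of $\lambda_n$.

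**Algorithm 1 (Correction step).** Given $\hat\Sigma$, an initial vector $u_0$ and $\lambda>0$, return $\hat u=u_0+\hat h$, where
$$
\hat h=\operatorname*{argmin}_h\Big\{\tfrac12h^T\hat\Sigma h-(\xi-\hat\Sigma u_0)^Th+\lambda\|h\|_1\Big\}.
$$

For $u_0=0$, this is the dual form of the Javanmard–Montanari program.

Let $t_n=2C_0\lambda_n$, with $C_0$ sufficiently large. Define the smooth threshold $\mathcal T$ by $\mathcal T(0)=0$ and $\mathcal T'(x)=\min\{1,(|x|/t_n-1)_+\}$. It vanishes on $[-t_n,t_n]$ and satisfies $|\mathcal T(x)-x|\le2t_n$. It acts on matrices entrywise.

**Algorithm 2 (Initial vector for sparse $\Omega$).**

1. For each $j$, let $\Theta^0_j$ minimize $\|\theta\|_1$ subject to $\|\hat\Sigma\theta-e_j\|_\infty\le t_n$ (Cai, Liu and Luo, 2011).
2. Starting from $\Theta^0$, iterate $\Theta\mapsto\mathcal T(\Theta+\Theta^T-\Theta^T\hat\Sigma\Theta)$. Call the limit $\hat\Omega$.
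3. Let $\hat z$ minimize $(\xi-z)^T\hat\Omega(\xi-z)$ over $\|z\|_\infty\le\lambda/4$. Return $u_0=\hat\Omega(\xi-\hat z)$.

Under the conditions below, all these objects exist with probability tending to one. Otherwise they may be defined arbitrarily.

### 3.3 Theoretical properties without cross-fitting

**Theorem 2.** *Suppose that $p\ge n$ and $s_0\lambda_n^2\le c$.*

*(i) For any $s_1$,*
$$
R_1\le C\{n^{-1/2}+(s_0\lambda_n^2)^{2/3}\}.
$$
*This is attained by (1) and Algorithm 1, with $u_0=0$ and $\lambda=(\lambda_n/s_0)^{1/3}$.*

*(ii) If also $s_1\tau_n\le c$, then*
$$
R_1\le C\{n^{-1/2}+s_0\lambda_n^2+s_0^{1/2}s_1^{1/4}\lambda_n^{3/2}+(s_0s_1)^{2/3}\lambda_n^2\}.
$$
*This is attained with $u_0$ from Algorithm 2 and $\lambda=C\lambda_n+(\sqrt{s_1}\lambda_n/s_0)^{1/2}+(s_1^2/s_0)^{1/3}\lambda_n$.*

**Remark 3 (On sharpness).** Let $s_0\le\sqrt n$ and let $p$ be polynomial in $n$. Theorems 1 and 2 locate the root-$n$ boundary for every $s_1$, up to logarithmic factors. To the same accuracy, $R_1$ equals $n^{-1/2}+\psi_n$ whenever $s_1\le n^{2/5}$ or $s_1\ge n^{2/3}$. For intermediate $s_1$, they do not always determine the rate beyond the boundary.

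### 3.4 Theoretical properties with several folds

**Theorem 3.** *Suppose that $p\ge n$ and $s_0\lambda_n^2\le c$.*

*(i) For fixed $K$ and any $s_1$, $\ R_K\le C\{n^{-1/2}+(s_0\lambda_n^2)^{2K/(2K+1)}\}$.*

*(ii) If also $s_1\tau_n\le c$, then $R_2\le C\{n^{-1/2}+s_0\lambda_n^2+(s_0s_1)^{2/3}\lambda_n^2\}$.*

By (i), $K$ summaries give the root-$n$ rate when $s_0\log p=O(n^{1/2-1/(4K)})$. The fourth-root threshold is therefore caused by pooling the observations into one summary.

**Remark 4 (On scope).** We do not claim that Theorem 3 is optimal for $K\ge2$. The tuning parameters use the bounds $s_0$, $s_1$ and $\kappa$. The class $\mathcal P(s_0,s_1)$ does not impose the constant bound on the column $\ell_1$ norms of $\Omega$ used in the CLIME version of Liang and Tan's result, and our least favorable laws do not satisfy it.

## 4 Proof of the lower bound

Write $\ell=\log n$, $M=\lceil\ell\rceil$ and $L=8(M+1)^2$. We use Pinsker's inequality and the dimension-free bound
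$$
\mathrm{KL}\{N(m_1,\Lambda_1),N(m_2,\Lambda_2)\}\le C(\|m_1-m_2\|_2^2+\|\Lambda_1-\Lambda_2\|_F^2),\tag{4}
$$
which holds when the eigenvalues of $\Lambda_1,\Lambda_2$ lie in a fixed compact subset of $(0,\infty)$.

### 4.1 Imitating a small shift by a sparse variable

**Lemma 1.** *Let $0<\epsilon\le1$ and $\nu=(1-\epsilon)\delta_0+\epsilon\,\mathrm{Unif}[-2,2]$. There are probability measures $\nu_h$, measurable in $h\in\mathbb R$, with the following properties.*

*(i) $\nu_h$ and $\nu*\delta_h$ have the same first $M$ moments.*

*(ii) If $|h|\le\epsilon/L$, then $\nu_h$ is supported in $[-3,3]$ and $\nu_h(\{0\})=1-\epsilon$.*

*(iii) $\mathrm{TV}\{\nu_h*N(0,\frac12),\ \nu*\delta_h*N(0,\frac12)\}\le n^{-2}$.*

**Proof.** For $|h|>\epsilon/L$, take $\nu_h=\nu*\delta_h$. Now let $|h|\le\epsilon/L$.

V. A. Markov's coefficient inequality gives $|F^{(k)}(0)|\le D^k\max_{[-1,1]}|F|$ for polynomials $F$ of degree at most $D$. Applied to a primitive, it yields $|P^{(j)}(0)|\le(M+1)^{j+1}\int_{-1}^1|P|$ whenever $\deg P\le M$. By the Hahn–Banach theorem, there are functions $f_j$ on $[-1,1]$ with $\|f_j\|_\infty\le(M+1)^{j+1}$ and $\int Pf_j=P^{(j)}(0)$ for all such $P$.

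The function $f=\sum_{j=1}^Mh^jf_j/j!$ satisfies
$$
\int Pf=P(h)-P(0),\qquad \|f\|_\infty\le2(M+1)^2|h|\le\epsilon/4 .
$$
Hence
$$
\nu_h=(1-\epsilon)\{\delta_0+f(x)\,dx\}+\epsilon\,\mathrm{Unif}[h-2,h+2]
$$
is a probability measure satisfying (i) and (ii).

Let $\phi$ be the $N(0,\frac12)$ density, let $q_1,q_2$ be the densities in (iii), and let $D_j$ be the difference between the $j$th moments of $\nu_h$ and $\nu*\delta_h$. Hermite expansion gives
$$
\int\frac{(q_1-q_2)^2}{\phi}=\sum_{j>M}\frac{2^jD_j^2}{j!}\le4\sum_{j>M}\frac{18^j}{j!}\le n^{-4}.
$$
The Cauchy–Schwarz inequality proves (iii). $\square$

### 4.2 Least favorable laws

Fix a small $b\in(0,1/4]$. Let $\mathbf X$ and $\mathbf Y$ denote the data matrix and response vector. We construct a unit $\xi$, a number $\theta_n$ of the order in Theorem 1, and a prior on laws in $\mathcal P(s_0,s_1)$ with $\xi^T\bar\beta\ge\theta_n$, such that under the resulting mixture
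$$
\mathrm{TV}\{G_n(\mathbf X,\mathbf Y),\ G_n(\mathbf X,-\mathbf Y)\}\le Cb+o(1),\tag{5}
$$
with $C$ independent of $b$.

This implies the theorem. Choose $b$ so that (5) is at most $\eta=(1-2\alpha)/2$. Changing the sign of $Y_0$ preserves the class and makes the target at most $-\theta_n$. If an estimator had error less than $\theta_n$ with probability at least $1-\alpha$ throughout the class, its sign would show that the distance in (5) is at least $1-2\alpha$, a contradiction. Likewise, an honest interval meets both $[\theta_n,\infty)$ and $(-\infty,-\theta_n]$ with mixture probability at least $1-2\alpha-\eta=\eta$.

If $\psi_n\le n^{-1/2}\ell^2$, take $\xi=e_1$ and the single law $X_0\sim N(0,I)$, $Y_0=bn^{-1/2}X_{01}+N(0,1)$. The KL divergence between the two signs is $2b^2$, which gives (5).

We may therefore assume $\psi_n>n^{-1/2}\ell^2$. Then $s_0\ge n^{1/4}$ and $s_1\ge\ell^8$. Define
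$$
s=bs_0,\qquad Q=\frac{s\sqrt n}{L},\qquad d=\min\{s_1-1,\lfloor Q^{2/3}\rfloor\},\qquad m=\lfloor Q/d^{3/2}\rfloor,
$$
$$
N=md,\qquad \epsilon=\frac sN,\qquad a=\frac1{8\sqrt\ell},\qquad r=a\sqrt{\frac dn},\qquad \theta_n=\frac{ba\sqrt m\,d}{4n}.
$$
Using $Q/2\le md^{3/2}\le Q$ and $s_0\le\sqrt n$, we obtain
$$
d\ge\ell^2,\qquad s\le N\le\frac nL,\qquad \sqrt{\frac dn}\le\frac\epsilon L,\qquad Nr\ge\frac{as}{2L},\qquad \theta_n\ge\frac{c\,\psi_n}{\ell^2}.\tag{6}
$$
Also, $m=1$ when $s_1\ge n^{2/3}$.

**The laws.** The parameters are $c_k\in[1,2]$ and $\gamma_{kj},\mu_{kj}\in\mathbb R$, for $k\le m$ and $j\le d$. Let $\chi$ clip a number to $[-4\sqrt\ell,4\sqrt\ell]$, so that $|a\chi|\le1/2$. Draw $U\sim N(0,I_m)$ and set
$$
V_{kj}=\gamma_{kj}U_k+\mu_{kj}+Z_{kj},\qquad Z\mid U\sim N\big(0,\ \mathrm{diag}\{c_k+a\chi(U_k)\}_{k,j}-\mu\mu^T\big).\tag{7}
$$
Append $p-m-N$ independent standard normal coordinates to $(U,V)$, and call the result $W$. With an independent uniform sign $\sigma$ and an independent $e\sim N(0,1)$, put
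$$
X_0=\sigma W,\qquad Y_0=b\sigma+e .
$$
Let $\xi$ equal $m^{-1/2}$ on the $U$ coordinates and zero elsewhere.

The variables $U_k$ and $V_{kj}-\gamma_{kj}U_k$ are orthogonal in $L^2$, with second moments $1$ and $c_k$. On these coordinates, the quadratic form of $\Omega$ is therefore
$$
\sum_ku_k^2+\sum_{k,j}(v_{kj}-\gamma_{kj}u_k)^2/c_k .
$$
Each column of $\Omega$ has at most $d+1\le s_1$ nonzero entries. Since $\mathbb E[X_0Y_0]=b(0,\mu,0)$, we have
$$
\|\bar\beta\|_0\le2\|\mu\|_0,\qquad \xi^T\bar\beta=-\frac b{\sqrt m}\sum_{k,j}\frac{\gamma_{kj}\mu_{kj}}{c_k}.\tag{8}
$$

**The prior.** Draw the $c_k$ independently with density $2\sin^2(\pi x)$ on $[1,2]$. Independently, draw i.i.d. $g_{kj}\sim N(0,1)$. Set $\gamma_{kj}=g_{kj}/\sqrt d$. Given $g$, draw $\sqrt n\,\mu_{kj}\sim\nu_{-rg_{kj}}$ independently.

Call the parameters *good* if
$$
\max_k\|\gamma_{k\cdot}\|_2\le2,\qquad \|\mu\|_\infty\le3/\sqrt n,\qquad \|\mu\|_0\le2s,\qquad \xi^T\bar\beta\ge\theta_n,
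$$
where the last quantity is given by (8). The parameters are good with probability $1-o(1)$:

- The first condition fails with probability at most $me^{-d/2}$.
- With probability $1-o(1)$, all $|g_{kj}|\le3\sqrt\ell$, so $r|g_{kj}|\le\epsilon/L$. Lemma 1(ii) and a binomial tail bound give the second and third conditions.
- Lemma 1(i) gives $\mathbb E[g_{kj}\sqrt n\mu_{kj}]=-r$ and $\mathbb E[ng_{kj}^2\mu_{kj}^2]=3r^2+4\epsilon/3\le5\epsilon$. Given the $c_k$, the expression in (8) thus has mean at least $2\theta_n$ and variance at most $80s\theta_n^2/(Nr)^2=o(\theta_n^2)$.

For good parameters, $\|\mu\|_2^2\le18s/n$. The conditional covariance in (7) then has eigenvalues in $[1/4,5/2]$, and the triangular map $(u,v)\mapsto(u,v+\gamma u)$ and its inverse have norm at most $3$. Assumptions 1 and 2 follow with an absolute $\kappa_0$, the lower bound in Assumption 2 being supplied by $e$. Also $\|\bar\beta\|_0\le4s\le s_0$. We condition the prior on the good event.

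### 4.3 Proof of (5)

Let $\mathbf W$ be the matrix of $n$ observations of $W$. From here on, $U_k$, $V_{kj}$ and $Z_{kj}$ denote columns of length $n$. For $v\ne0$, let $H_v=I-2vv^T/\|v\|_2^2$, and set $H_0=I$. The appended Gaussian columns are independent and orthogonally invariant, so we omit them.

**Step 1: removing the covariance correction.** By (4), deleting $-\mu\mu^T$ from (7) costs at most $Cn\|\mu\|_2^4\le Cb^2$ in KL for good parameters. It therefore costs at most $Cb$ in TV. We work henceforth without this term. Given the parameters and the $U_k$, the columns $Z_{kj}$ are now independent, with covariance
$$
\Lambda_k(U_k)=\mathrm{diag}\{c_k+a\chi(U_{ik})\}_{i\le n}.
$$

**Step 2: reflection along $\mathbf 1$.** We claim that, under the mixture,
$$
\mathrm{TV}(H_{\mathbf 1}\mathbf W,\mathbf W)=o(1).\tag{9}
$$
For this claim, we may remove the conditioning of the prior at cost $o(1)$.

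Since $\Lambda_k\succeq\mathbf 1\mathbf 1^T/(2n)$, each $Z_{kj}$ contains an independent summand $n^{-1/2}N(0,\frac12)\mathbf 1$. The data therefore depend on $\sqrt n\mu_{kj}$ only through its sum with an independent $N(0,\frac12)$ variable. By Lemma 1(iii), at TV cost $Nn^{-2}$ we may replace the prior by
$$
\sqrt n\,\mu_{kj}=-rg_{kj}+\omega_{kj},
$$
where the $\omega_{kj}\sim\nu$ are symmetric and independent of everything else.

Write $U_k=\tilde U_k+\bar U_k\mathbf 1$, where the sample mean $\bar U_k\sim N(0,1/n)$ is independent of $\tilde U_k$. The event
$$
\mathcal E=\{\max_k\|\tilde U_k\|_\infty\le3\sqrt\ell,\ \ \max_k|\bar U_k|\le\sqrt\ell\}
$$
has probability $1-o(1)$, and we replace $\mathbf W$ by zero outside it. On $\mathcal E$ the clipping is inactive. The vector of variances of $Z_{kj}$ is then
$$
w_k=c_k\mathbf 1+aU_k=\bar w_k\mathbf 1+a\tilde U_k,\qquad \bar w_k=c_k+a\bar U_k\in[7/8,17/8].
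$$

Put $T_{kj}=\mathbf 1^TZ_{kj}/(n\bar w_k)$ and $Z_{kj}^\circ=Z_{kj}-T_{kj}w_k$. Given the parameters and the $U_k$, these are jointly Gaussian and uncorrelated, hence independent. Moreover $T_{kj}\sim N(0,1/(n\bar w_k))$ and $\mathbf 1^TZ_{kj}^\circ=0$. The law of $Z_{kj}^\circ$ depends only on $w_k$. Substitution gives
$$
V_{kj}=\frac{x_{kj}}{\sqrt d}\,U_k+\frac{y_{kj}+\omega_{kj}}{\sqrt n}\,\mathbf 1+Z_{kj}^\circ,\tag{10}
$$
where
$$
x_{kj}=g_{kj}+r\sqrt n\,T_{kj},\qquad y_{kj}=c_k\sqrt n\,T_{kj}-rg_{kj}.
$$
Given all $(c_k,U_k)$, the pairs $(x_{kj},y_{kj})$ are independent of one another and of $(Z^\circ,\omega)$. They are centered Gaussian with covariance
$$
\begin{pmatrix}1+r^2/\bar w_k& r(c_k/\bar w_k-1)\\ r(c_k/\bar w_k-1)& c_k^2/\bar w_k+r^2\end{pmatrix}.\tag{11}
$$

We make two further changes.

First, replace $c_k$ by $\bar w_k$ in (11), which makes that matrix diagonal. By (4), the total expected KL cost is at most $Cd\sum_k\mathbb E\bar U_k^2=CN/n=o(1)$. The construction now involves $c_k$ only through $\bar w_k$.

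Second, replace the law of $(\bar w_k,\bar U_k)$ by that of the independent pair $(c_k,\bar U_k)$. The square root of the density of $c_k$ is Lipschitz and compactly supported. The total squared Hellinger cost is therefore at most $C\sum_k\mathbb E\bar U_k^2=Cm/n=o(1)$.

The resulting joint law is invariant under changing the signs of all $\bar U_k$, $y_{kj}$ and $\omega_{kj}$, while fixing $\tilde U_k$, $\bar w_k$, $x_{kj}$ and $Z_{kj}^\circ$. This operation preserves $\mathcal E$. By (10), it maps $\mathbf W$ to $H_{\mathbf 1}\mathbf W$. This proves (9).

**Step 3: small orthogonal transformations.** For every fixed orthogonal matrix $O$,
$$
\mathrm{TV}(O\mathbf W,\mathbf W)\le C\sqrt N\,\|O-I\|_F.\tag{12}
$$
To see this, fix good parameters. The columns $U_k'=OU_k$ have the same joint law as the $U_k$. Given these columns, we must compare
$$
N\big(\gamma_{kj}U_k'+\mu_{kj}O\mathbf 1,\ O\Lambda_k(U_k)O^T\big)\quad\text{with}\quad N\big(\gamma_{kj}U_k'+\mu_{kj}\mathbf 1,\ \Lambda_k(U_k')\big).
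$$
Since $n\mu_{kj}^2\le9$ and $\chi$ is Lipschitz, (4) bounds their KL divergence by $C\{\|O-I\|_F^2+\|(O-I)U_k\|_2^2\}$. Its expectation is at most $C\|O-I\|_F^2$. Summing over the $N$ columns and averaging over the prior proves (12).

**Step 4: conclusion.** Let $\sigma$ and $e$ now denote the vectors of $n$ signs and noises. Let $\bar\sigma$ be the mean of the signs, and put $v=\sigma-\bar\sigma\mathbf 1$. The matrix $H_v$ is orthogonal and fixes $\mathbf 1$, so
$$
G_n(H_v\mathbf X,H_v\mathbf Y)=G_n(\mathbf X,\mathbf Y).
$$

Condition on $\sigma$. The two arguments are then independent, and
$$
H_v\mathbf X=\mathrm{diag}(\sigma)\,H_{\mathbf 1-\bar\sigma\sigma}\mathbf W,\qquad H_v\mathbf Y=-b\sigma+2b\bar\sigma\mathbf 1+H_ve .
$$
We can write $H_{\mathbf 1-\bar\sigma\sigma}=OH_{\mathbf 1}$ with $O$ orthogonal and $\|O-I\|_F\le C|\bar\sigma|$. By (9) and (12), $H_v\mathbf X$ is within $o(1)+C\sqrt N|\bar\sigma|$ of $\mathbf X$ in TV. By (4), $H_v\mathbf Y$ is within $Cb\sqrt n|\bar\sigma|$ of $-\mathbf Y$.

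Finally, $\mathbb E|\bar\sigma|\le n^{-1/2}$ and $N=o(n)$. Averaging over $\sigma$ proves (5), and hence Theorem 1. $\square$

## 5 Proofs of the upper bounds

We use three standard facts, valid under Assumptions 1 and 2 when $s_0\lambda_n^2\le c$.

- **(F1)** For fixed unit vectors $u,v$, both $|u^T(\hat\Sigma-\Sigma)v|$ and $|u^T\zeta_n|$ are at most $C\lambda_n$, with probability at least $1-Cp^{-8}$.
- **(F2)** With probability at least $1-2e^{-cn}$, every principal submatrix of $\hat\Sigma$ of order at most $k_*=\lfloor c/\lambda_n^2\rfloor$ has eigenvalues in $[1/(2\kappa),2\kappa]$.
- **(F3)** With probability $1-o(1)$, $\|\hat\beta-\bar\beta\|_1\le Cs_0\lambda_n$.

Fact (F1) is Bernstein's inequality, and (F2) follows from it by a net argument and a union bound (Vershynin, 2018). Fact (F3) follows from (F1) and (F2) by the deterministic Lasso bound of Bickel, Ritov and Tsybakov (2009). None of them requires a correct model.

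### 5.1 The correction step

**Lemma 2.** *Let $A\succeq0$ have all principal submatrices of order at most $k$ with eigenvalues in $[1/(2\kappa),2\kappa]$. Let $v=v'+v''$, where $\|v'\|_\infty\le\lambda/2$ and $\|v''_S\|_2\le\rho$ for all $|S|\le k$. Put $k_0=(10\kappa^2\rho/\lambda)^2$, and suppose $2k_0+1\le k$. Then $\frac12h^TAh-v^Th+\lambda\|h\|_1$ has a unique minimizer, and it satisfies $\|h\|_2\le2\kappa\rho$ and $\|h\|_0\le k_0$.*

**Proof.** Let $h$ minimize the objective over vectors with at most $k$ nonzero entries. Stationarity on its support gives $h^TAh=v^Th-\lambda\|h\|_1\le\rho\|h\|_2$. Thus $\|h\|_2\le2\kappa\rho$.

Suppose that $|v-Ah|\ge\lambda$ on a set $S$ with $|S\cup\operatorname{supp}h|\le k$. Then
$$
\tfrac12\lambda\sqrt{|S|}\le\|(v''-Ah)_S\|_2\le5\kappa^2\rho,\qquad\text{so}\qquad |S|\le k_0 .\tag{13}
$$
Taking $S=\operatorname{supp}h$ gives $\|h\|_0\le k_0\le k-1$. Hence $h$ is optimal in each coordinate separately. It satisfies all the KKT conditions and is a global minimizer.

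All minimizers have the same value of $Ah$, so they are supported where $|v-Ah|=\lambda$. By (13), this set cannot contain $\lfloor k_0\rfloor+1$ elements. The matrix $A$ is positive definite on it, which proves uniqueness. $\square$

**Lemma 3.** *Fix $B\ge1$. Let $\bar u_0$ be nonrandom, with $\|\bar u_0\|_2\le B$ and*
$$
\xi-\Sigma\bar u_0=v'+v'',\qquad \|v'\|_\infty\le\lambda/4,\qquad \|v''\|_2\le\rho\le B .
$$
*Let $u_0=\bar u_0+f$, where $f$ may depend on the data, $\|f\|_2\le B$ and $\|f\|_0\le B/\lambda^2$. Suppose that $\lambda\ge C\lambda_n$. Here constants may also depend on $B$.*

*There is a nonrandom $\bar u$, with $\|\bar u\|_2\le C$ and $\|\xi-\Sigma\bar u\|_\infty\le\lambda$, such that with probability $1-o(1)$ Algorithm 1 gives*
$$
\|\hat u-\bar u\|_2\le C(\|f\|_2+\rho\lambda_n/\lambda),\tag{14}
$$
$$
\big|\widehat{\xi^T\beta}-\xi^T\bar\beta-\bar u^T\zeta_n\big|\le C\Big\{\frac{\lambda_n\|f\|_2}{\lambda}+\frac{\rho^2\lambda_n^2}{\lambda^2}+s_0\lambda_n\lambda\Big\}.\tag{15}
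$$
*Moreover, $\mathbb E(\bar u^T\zeta_n)^2\le C/n$.*

**Proof.** Let $\bar u=\bar u_0+\bar h$ be the output of Algorithm 1 for $(\Sigma,\bar u_0,\lambda)$. Lemma 2 applies with arbitrarily large $k$. Together with the KKT conditions, it gives the stated properties of $\bar u$, and $\|\bar h\|_0\le C\rho^2/\lambda^2$. The second-moment bound follows from $\mathbb E[X_0\varepsilon_0]=0$ and sub-gaussianity.

Put $\Delta=\hat\Sigma-\Sigma$. We work on the event where (F2) and (F3) hold and $\|\Delta\bar u_0\|_\infty$, $\|\Delta\bar u\|_\infty$ and $\|\zeta_n\|_\infty$ are at most $C\lambda_n$. Write
$$
\xi-\hat\Sigma u_0=(v'-\Delta\bar u_0)+(v''-\hat\Sigma f).
$$
When $\lambda/\lambda_n$ is sufficiently large, Lemma 2 applies with $k=\lfloor k_*/2\rfloor$ and radius $\rho+2\kappa\|f\|_2$. Thus $\delta=\hat h-\bar h$ satisfies
$$
\|\delta\|_0^{1/2}\le C(\rho+\|f\|_2)/\lambda,\qquad \|\delta\|_0+\|f\|_0\le k_* .
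$$

The vectors $\xi-\hat\Sigma\hat u$ and $\xi-\Sigma\bar u$ are subgradients of $\lambda\|\cdot\|_1$ at $\hat h$ and $\bar h$. Monotonicity of the subdifferential gives
$$
\delta^T\hat\Sigma\delta\le-\delta^T\hat\Sigma f-\delta^T\Delta\bar u .
$$
By (F2), $\|\delta\|_2\le C(\|f\|_2+\lambda_n\|\delta\|_0^{1/2})$, which proves (14). The support bounds then yield
$$
\|\hat u-\bar u\|_1\le\|f\|_1+\|\delta\|_1\le C\{\|f\|_2/\lambda+\rho^2\lambda_n/\lambda^2\}.
$$
Hölder's inequality in (3), with $\|\xi-\hat\Sigma\hat u\|_\infty\le\lambda$, proves (15). $\square$

### 5.2 Fluctuation of the precision estimator

**Lemma 4.** *Suppose that $s_1\tau_n\le c$. There is a random symmetric matrix $\tilde\Omega$, equal to $\hat\Omega$ with probability $1-o(1)$, such that $\|\tilde\Omega-\Omega\|_2\le Cs_1\lambda_n$ always. For every fixed $v$,*
$$
\mathbb E\|(\tilde\Omega-\mathbb E\tilde\Omega)v\|_2^2\le Cs_1\lambda_n^2\|v\|_2^2 .
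$$

**Proof.** *(a) The fixed point.* Let $\mathcal D$ be the set of $A\succeq0$ for which $\Delta=A-\Sigma$ satisfies
$$
\max\{\|\Delta\|_{\max},\ \|\Delta\Omega\|_{\max},\ \|\Omega\Delta\Omega\|_{\max}\}\le t_n/2 .
$$
Let $\mathcal B$ be the set of symmetric $\Theta$ supported in $\operatorname{supp}\Omega$ with $\|\Theta-\Omega\|_{\max}\le3t_n$. Every $\Theta\in\mathcal B$ has $\|\Theta-\Omega\|_2\le3s_1t_n$. Write $S_j=\operatorname{supp}\Omega_j$ and $J_A(\Theta)=\Theta+\Theta^T-\Theta^TA\Theta$.

Fix $A\in\mathcal D$. For $E=\Theta-\Omega$,
$$
J_A(\Theta)-\Omega=-\Omega\Delta\Omega-E^T\Delta\Omega-\Omega\Delta E-E^TAE .\tag{16}
$$
For $\Theta\in\mathcal B$, we have $\|E_j\|_1\le Cs_1\lambda_n$ and $E_j^TAE_j\le Cs_1\lambda_n^2$. The same bounds hold for $\Theta^0$ computed from $A$. Indeed, feasibility of $\Omega_j$ gives $\|E_j\|_1\le2\sqrt{s_1}\|E_j\|_2$, and therefore
$$
\|E_j\|_2^2/(2\kappa)\le E_j^TAE_j\le2t_n\|E_j\|_1 .
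$$
In both cases, (16) has entries at most $t_n/2+Cs_1\lambda_n^2\le t_n$ in absolute value. Hence $\mathcal T(J_A(\Theta))\in\mathcal B$.

For $\Theta\in\mathcal B$, the identity $I-A\Theta=-\Sigma E-\Delta\Omega-\Delta E$ gives
$$
\|(I-A\Theta)_{S_j,l}\|_2\le C\sqrt{s_1}\lambda_n\qquad\text{for all }j,l.\tag{17}
$$
For $\Theta,\Theta'\in\mathcal B$ and $\delta=\Theta-\Theta'$, we have
$$
J_A(\Theta)-J_A(\Theta')=(I-\Theta A)\delta+\delta(I-A\Theta').\tag{18}
$$
By (17), this has maximum norm at most $Cs_1\lambda_n\|\delta\|_{\max}\le\|\delta\|_{\max}/2$. Since $\mathcal T$ is $1$-Lipschitz, the iteration converges to its unique fixed point $\Psi(A)$ in $\mathcal B$.

Set $\Psi(A)=\Omega$ for $A\notin\mathcal D$, and define $\tilde\Omega=\Psi(\hat\Sigma)$. Together with (F1), this proves the first assertions.

*(b) Removing one observation.* Put $x=X_n$ and $A'=\hat\Sigma-xx^T/n$. Condition on the other observations, and suppose that $A'\in\mathcal D$. Write
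$$
\Theta'=\Psi(A'),\qquad \delta=\tilde\Omega-\Theta',\qquad z=\Theta'x,\qquad F=I-A'\Theta' .
$$
Conditionally, $F$ is nonrandom and $z$ is a sub-gaussian vector with bounded norm. Let $\mathcal E$ be the event that $\hat\Sigma\in\mathcal D$ and $\|x\|_\infty^2\vee\|z\|_\infty^2\le C\log p$. The unconditional probability that $A'\notin\mathcal D$ or $\mathcal E$ fails is at most $Cp^{-4}$.

By (18), the matrix $\Gamma=J_{\hat\Sigma}(\tilde\Omega)-J_{A'}(\Theta')$ equals
$$
-\frac{zz^T}n+F^T\delta+\delta F-\frac{zx^T\delta+\delta xz^T}{n}-\delta\hat\Sigma\delta .\tag{19}
$$
On $\mathcal E$, the contraction bound gives
$$
\|\delta\|_{\max}\le\|\Gamma\|_{\max}\le\|z\|_\infty^2/n+\|\delta\|_{\max}/2 .
$$
Both norms are therefore at most $C\lambda_n^2$. The last two terms of (19) then have entries bounded by $Cs_1\lambda_n^4\le C\lambda_n^3$. Since $\mathcal T'$ is $t_n^{-1}$-Lipschitz, Taylor expansion yields, on $\mathcal E$,
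$$
\delta=D\circ(-zz^T/n+F^T\delta+\delta F)+\Xi,\qquad \|\Xi\|_{\max}\le C\lambda_n^3 .\tag{20}
$$
Here $D=\mathcal T'(J_{A'}(\Theta'))$ is conditionally nonrandom, with entries in $[0,1]$. Both $D$ and $\Xi$ are supported in $\operatorname{supp}\Omega$.

Using the conditional $L^2$ norm, define
$$
\omega=\max_j\sup_{\|v\|_2\le1}\|v^T\delta_j\,1_{\mathcal E}\|_{L^2}.
$$
We bound the contributions to $\omega$ from (20).

- The first term contributes at most $C/n$, because $v^T(D\circ zz^T)_j=z_j(v\circ D_j)^Tz$.
- By (17) and the symmetry of $\delta$, each entry of $(F^T\delta+\delta F)1_{\mathcal E}$ has $L^2$ norm at most $C\sqrt{s_1}\lambda_n\omega$. Summing over $S_j$ with weights $|v_l|$ contributes at most $Cs_1\lambda_n\omega\le\omega/2$.
- The remainder contributes at most $C\sqrt{s_1}\lambda_n^3$.

Thus $\omega\le C(n^{-1}+\sqrt{s_1}\lambda_n^3)\le C\lambda_n/\sqrt n$, where we used $s_1\tau_n\le c$. By symmetry,
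$$
\mathbb E\big[\|\delta v\|_2^2\,1_{\mathcal E}\mid A'\big]\le\omega^2\sum_j\|v_{S_j}\|_2^2\le Cs_1\lambda_n^2\|v\|_2^2/n .
$$
The exceptional events contribute at most $Cp^{-4}\|v\|_2^2$, because $\|\delta\|_2\le6s_1t_n\le1$. The Efron–Stein inequality, applied to each coordinate, gives
$$
\mathbb E\|(\tilde\Omega-\mathbb E\tilde\Omega)v\|_2^2\le n\,\mathbb E\|\delta v\|_2^2 .
$$
This completes the proof. $\square$

### 5.3 Proofs of main results

**Proof of Theorem 2.** For (i), apply Lemma 3 with $\bar u_0=f=0$ and $\rho=1$. Bound $\bar u^T\zeta_n$ by Chebyshev's inequality and substitute $\lambda$.

For (ii), we may replace $\hat\Omega$ by $\tilde\Omega$. Both $\tilde\Omega$ and $\bar\Omega=\mathbb E\tilde\Omega$ have eigenvalues in $[1/(2\kappa),2\kappa]$. Let $(\bar z,\bar u_0)$ result from step 3 of Algorithm 2 with $\bar\Omega$.

Comparison with $z=0$ shows that $\hat z$, $\bar z$, $u_0$ and $\bar u_0$ have bounded Euclidean norm. A coordinate of $u_0$ can be nonzero only where $|\hat z_j|=\lambda/4$, and likewise for $\bar u_0$. Thus $f=u_0-\bar u_0$ has at most $C/\lambda^2$ nonzero entries.

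Put $v=\xi-\bar z$, which is nonrandom. The optimality conditions of the two box-constrained problems give $f^T(\hat z-\bar z)\ge0$, while
$$
f=-\tilde\Omega(\hat z-\bar z)+(\tilde\Omega-\bar\Omega)v .
$$
It follows that both $\|\hat z-\bar z\|_2$ and $\|f\|_2$ are at most $C\|(\tilde\Omega-\bar\Omega)v\|_2$. By Lemma 4, $\mathbb E\|f\|_2^2\le Cs_1\lambda_n^2$.

Finally,
$$
\xi-\Sigma\bar u_0=\bar z+\Sigma(\Omega-\bar\Omega)v,
$$
so Lemma 3 applies with $\rho=Cs_1\lambda_n$. By Markov's inequality, with probability at least $1-\alpha$ the error is at most
$$
C\Big\{n^{-1/2}+\frac{\sqrt{s_1}\lambda_n^2}{\lambda}+\frac{s_1^2\lambda_n^4}{\lambda^2}+s_0\lambda_n\lambda\Big\}.
$$
Substituting the stated $\lambda$ proves (ii). $\square$

**Proof of Theorem 3.** For (i), start from $u^{(0)}=0$. Obtain $u^{(k)}$ by applying Algorithm 1 on fold $k$, with initial vector $u^{(k-1)}$ and penalty $4^{k-1}\lambda$.

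Conditionally on the earlier folds, Lemma 3 applies with $f=0$. By (14) and induction, with probability $1-o(1)$ we have $\|u^{(k)}\|_2\le C$ and
$$
\xi-\Sigma u^{(k)}=v'+v'',\qquad \|v'\|_\infty\le4^{k-1}\lambda,\qquad \|v''\|_2\le C(\lambda_n/\lambda)^k .
$$
Evaluate (1) on fold $K$ with $\hat u=u^{(K)}$. By (15), with probability at least $1-\alpha$ its error is at most
$$
C\{n^{-1/2}+(\lambda_n/\lambda)^{2K}+s_0\lambda_n\lambda\}.
$$
Take $\lambda=\lambda_n(s_0\lambda_n^2)^{-1/(2K+1)}$.

For (ii), compute $u_0=\hat\Omega\xi$ on the first fold. By Lemma 4, Lemma 3 applies conditionally to the second fold, with $f=0$ and $\rho=Cs_1\lambda_n$. Take $\lambda=C\lambda_n+(s_1^2/s_0)^{1/3}\lambda_n$. $\square$

**Proof of Proposition 1.** Assume the condition in (i). If $s_1\tau_n\le c$, every term in Theorem 2(ii) is $O(n^{-1/2})$. In particular, its last term is
$$
(s_0^2s_1^2\log^3p)^{1/3}/n\le C(ns_1)^{1/3}/n\le Cn^{-1/2}.
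$$
If $s_1\tau_n>c$, the condition gives $s_0\log p=O(n^{1/4})$, and Theorem 2(i) applies.

The condition in (ii) makes both entries in the minimum defining $\psi_n$ of larger order than $n^{-1/2}\log^2n$, so Theorem 1 applies.

Part (iii) follows from Theorem 3(ii), because $(s_0s_1)^{2/3}\le\max\{s_0,s_1\sqrt{s_0}\}$. $\square$
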